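\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tikz,cite}

\def\U{\mathcal{U}}
\def\X{\mathcal{X}}
\def\dR{\mathbb{R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\def\niceparagraph#1{\vspace{5pt}\noindent\textbf{#1}}

\newcommand{\panel}[3]{%
\begin{tikzpicture}[scale=0.3]
  \useasboundingbox (-6.2,-3.9) rectangle (6.2,2.4);
  \foreach \a in {-1,1} {\foreach \b in {-1,1} {
    \draw (2*\a,\b) circle (1);
    \fill (2*\a,\b) circle (0.1);
    \draw[->] (2*\a,\b) -- ++({3.4*(#1)*(\a)},{0.425*(#2)*(\b)});}}
  \node at (0,-3.1) {\footnotesize #3};
\end{tikzpicture}}

\title{Impossibility of Aggregation without Computation:\\ A Four-Robot Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gauci et al.\ (2014) studied the aggregation of memoryless differential-drive robots whose only input is one bit, which reports whether another robot lies straight ahead. Steinberg and Solovey (2025) showed that, without noise, pushing or slippage, no controller aggregates every such swarm from every initial state. Their proof sorts controllers into 36 categories and uses several kinds of counterexample, including rings whose size depends on the controller. We give a short proof, in the same model, that uses the same four positions for every controller. Only the headings vary: one sign decides what the robots sense, and a second sign ensures that they block each other. The construction also shows that, in this model, nonaggregating initial states have positive volume for every controller and every swarm of at least four robots.
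\end{abstract}

\section{Introduction}\label{sec:intro}
Insect colonies and fish schools act coherently although each member follows simple local rules. Swarm robotics asks how little hardware is needed to reproduce such behavior. A standard test is aggregation, in which scattered robots must form a single cluster with no meeting point fixed in advance. It has been approached through artificial evolution~\cite{trianni}, potential functions~\cite{gazi}, and distributed algorithms that compute with the positions of the other robots~\cite{cieliebak}.

Gauci et al.~\cite{gauci} proposed a model with almost no capabilities. A robot senses whether another robot is in its line of sight, and this bit selects one of two fixed pairs of wheel speeds. Such a controller is called \emph{bimodal}. They found one by grid search that aggregates large swarms well in experiments. Daymude et al.~\cite{daymude} then showed that it can fail for every swarm size $n\geq 4$, as can every controller that reverses along a clockwise circle when it sees nothing. In their counterexample, robots stand back to back in pairs and block each other.

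Steinberg and Solovey~\cite[Theorem~1]{steinberg} proved that \emph{every} bimodal controller fails for some number of robots and some initial state. Theirs is the only earlier proof we know. It distinguishes six types of motion for each sensor reading and treats the resulting 36 categories in five groups. The counterexamples include blocked pairs, pairs that retreat forever, and three kinds of blocked ring. One of the rings must be large enough to contain the orbit of a moving robot, so the number of robots grows with the turning radius.

\niceparagraph{Contribution.}
We work in the model of~\cite{steinberg}, which has no noise, pushing or slippage, and in which blocked robots neither move nor turn.
\textbf{(i)} We prove the impossibility theorem with one arrangement of four robots whose centers never move. There is no classification of motions, no ring, and no trajectory to analyze.
\textbf{(ii)} We show that nonaggregating initial states have positive volume for every controller and every $n\geq 4$. This was shown in~\cite[Theorem~2]{steinberg} for even $n\geq4$ and controllers that reverse along a sufficiently wide circle when they see nothing, and the general case was left open there. The proof of (i) does not depend on (ii).

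Our arrangement builds on both earlier papers. Touching pairs placed side by side come from~\cite{daymude}. Oblique blocking, and robots that see one neighbor while being blocked by another, appear in the rings of~\cite{steinberg}. The new step is to aim each robot nearly perpendicular to the axis of its pair, either toward the other pair or away from it. What a robot senses and the direction in which it is blocked can then be chosen independently.

\section{Preliminaries and Problem Definition}\label{sec:pre}
There are $n$ identical robots in an obstacle-free plane. Robot $i$ is a closed disc of radius $r>0$ with center $p_i$, orientation $\theta_i$ and heading $h_i=(\cos\theta_i,\sin\theta_i)$. Its sensor reads $s_i=1$ if the ray $\{p_i+\tau h_i:\tau\geq0\}$ meets another robot, and $s_i=0$ otherwise.

All robots use the same controller $u=(v_{l,0},v_{r,0},v_{l,1},v_{r,1})\in\U:=[-1,1]^4$, which lists the left and right wheel speeds for each reading. With $d_{iw}>0$ the distance between the wheels, reading $s$ gives the signed tangential speed and the angular velocity
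\[
  v_s=\frac{v_{l,s}+v_{r,s}}{2},\qquad
  \omega_s=\frac{v_{r,s}-v_{l,s}}{d_{iw}}.
\]
An unobstructed robot obeys $\dot p_i=v_{s_i}h_i$ and $\dot\theta_i=\omega_{s_i}$. We call $v_{s_i}h_i$ its \emph{commanded velocity}.

Following~\cite{steinberg}, sensing and motion are noiseless, robots cannot push one another, and tires do not slip. A robot can therefore only follow its commanded arc or be held back on it. We use this through the following rule.

\niceparagraph{Blocking rule.}
\emph{If two robots touch, and the commanded velocity of each has a positive component toward the center of the other, then both keep their positions and orientations as long as their readings do not change.}
\vspace{5pt}

Indeed, any advance by either robot, or by both, would make the discs overlap. This is the rule behind the deadlocked pairs in~\cite{daymude,steinberg}. It is applied in~\cite{steinberg} both to head-on pairs (proof of Theorem~1 there) and to oblique pairs (proof of Theorem~2 there).

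A state of the swarm is a point of $\X^n$, where $\X=\dR^2\times S^1$. The set $\X^n_f$ of \emph{free} states is given by $\|p_i-p_j\|\geq2r$ for all $i\neq j$. Fix an arbitrary padding $\rho\geq0$. A free state is \emph{aggregated} if the union of the closed discs of radius $r+\rho$ around the centers is connected.

\begin{problem}\label{problem:main}
Is there a controller $u\in\U$ that, for every $n\geq2$, brings every initial state in $\X^n_f$ to an aggregated state in finite time?
\end{problem}

\section{Impossibility of Aggregation for Four Robots}\label{sec:four}
The answer is negative. The following statement is~\cite[Theorem~1]{steinberg}, with the addition that the number of robots can always be taken to be four.

\begin{theorem}\label{thm:four}
For every bimodal controller $u\in\U$ there is an initial state $x_0\in\X^4_f$ from which $u$ does not aggregate.
\end{theorem}

\begin{proof}
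Fix $L>r+\rho$ and center the robots at the four points $(\pm L,\pm r)$. They form a touching pair on the left and a touching pair on the right. The state is free, and it is not aggregated because the $y$-axis separates the padded discs. It suffices to choose headings for which no center ever moves.

If $v_0=v_1=0$, any headings will do. Otherwise, pick $s\in\{0,1\}$ with $v_s\neq0$. Aim the robot at $(L,r)$ along
\[
  d=\bigl((-1)^s\,2L,\ -\sgn(v_s)\,r/2\bigr),
\]
and let the other three robots be its mirror images in the coordinate axes (Fig.~\ref{fig:four}). We check two properties of this robot.

\emph{It reads $s$.} If $s=1$, its ray contains the point $(L,r)+d=(-L,r\pm r/2)$, which is interior to the robot at $(-L,r)$. If $s=0$, its ray consists of the points $(L+2L\tau,\,r\pm r\tau/2)$ with $\tau\geq0$, so it misses the left pair. To reach the partner, the ray would have to change height by at least $r$. That requires $\tau\geq2$, and then $x\geq5L>L+r$, which is beyond the partner.

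\emph{It drives into its partner.} Its commanded velocity is a positive multiple of $v_sd$, whose vertical component is $-|v_s|r/2<0$. The partner is directly below it.

Reflections preserve both properties, so all four robots have them. By the blocking rule, no robot moves or turns. Hence no reading changes, and the swarm stays in its initial state forever.
\end{proof}

\begin{figure}
\centering
\panel{1}{-1}{$s=0,\ v_0>0$}\quad\panel{1}{1}{$s=0,\ v_0<0$}\\
\panel{-1}{-1}{$s=1,\ v_1>0$}\quad\panel{-1}{1}{$s=1,\ v_1<0$}
\caption{The state in Theorem~\ref{thm:four}, with arrows along the sensor rays. The horizontal sign of $d$ sets the reading. The vertical sign makes each robot drive into its partner, forward if $v_s>0$ and backward if $v_s<0$.}
\label{fig:four}
\end{figure}

\section{Nonsingularity for Every Controller}\label{sec:open}
Both properties checked above are strict inequalities, so they survive small perturbations. To use this, we must describe robots that start slightly apart and collide later. We write the assumption that contact can only hold a robot back on its commanded arc as follows. A trajectory is a Lipschitz path in $\X^n_f$ that satisfies, for almost every $t$,
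\begin{equation}\label{eq:motion}
  (\dot p_i,\dot\theta_i)=\lambda_i(t)\,(v_{s_i}h_i,\ \omega_{s_i}),
  \qquad \lambda_i(t)\in[0,1],
\end{equation}
where $\lambda_i=1$ when robot $i$ touches no other robot. The next theorem covers every such path, so it does not matter how the $\lambda_i$ are determined at contacts.

\begin{theorem}\label{thm:open}
For every $u\in\U$ and every $n\geq4$, the set $\X^n_f$ contains a nonempty open subset of $\X^n$ from which no trajectory satisfying~\eqref{eq:motion} aggregates. In particular, a uniformly random free state in a sufficiently large square fails to aggregate with positive probability.
\end{theorem}

\begin{proof}
If $v_0=v_1=0$, no center moves, and we take the states whose centers are pairwise more than $2(r+\rho)$ apart. Otherwise, take $s$, $d$ and the four robots from the proof of Theorem~\ref{thm:four}, with $L=n(r+\rho)$. Add $n-4$ robots at $(L,3r),(L,5r),\dots$, all aimed along $d$, and call the resulting state $x^*$. For an original robot $i$, let $b(i)$ be its partner. For an added robot, let $b(i)$ be the robot directly below it.

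Let $J$ consist of the four original robots if $s=1$, and of all robots if $s=0$. In $x^*$, every $i\in J$ reads $s$ and drives into $b(i)$, by the same argument as before. (For $s=0$, a ray must still change height by at least $r$ to reach another robot of its own column.)

Call a state \emph{$\eps$-close} if each robot of $J$ is within $\eps$ of its position and of its orientation in $x^*$. The distance from a point to a ray is continuous in the point and in the ray's origin and direction. Thus, meeting the interior of a disc and missing a closed disc are both open conditions. Also, robots outside $J$ exist only if $s=1$, and they cannot turn a reading of $1$ into $0$. Hence there are $\eps\in(0,r)$ and $c\in(0,1]$ such that, in every $\eps$-close state, each $i\in J$ reads $s$ and its commanded velocity has a component of at least $c|v_s|$ toward $p_{b(i)}$.

No $\eps$-close state is aggregated. It has two centers at distance at least $2L-2\eps>2(n-1)(r+\rho)$, which a chain of $n$ padded discs cannot span.

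Now start from a $\delta$-close free state, with $\delta<\eps$, and suppose that the trajectory is $\eps$-close throughout $[0,t]$. Let $\ell_i$ be the distance traveled by $p_i$ during this interval. For $i\in J$, the distance $\|p_i-p_{b(i)}\|$ starts at no more than $2r+2\delta$ and never falls below $2r$. The motion of robot $i$ decreases it at a rate of at least $c\|\dot p_i\|$. The motion of $b(i)$ increases it at a rate of at most $\|\dot p_{b(i)}\|$, and does not increase it at all if $b(b(i))=i$. Integrating gives
\[
  c\,\ell_i\leq
  \begin{cases}
    2\delta & \text{if $i$ is original},\\
    2\delta+\ell_{b(i)} & \text{if $i\in J$ is added}.
  \end{cases}
\]
Induction up the column yields $\ell_i\leq(3/c)^n\delta$ for all $i\in J$. By~\eqref{eq:motion}, robot $i$ has turned through an angle of $|\omega_s/v_s|\,\ell_i$. The state at time $t$ is therefore $K\delta$-close, where
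\[
  K=1+\bigl(1+|\omega_s/v_s|\bigr)(3/c)^n .
\]

Choose $\delta=\eps/(2K)$. If some robot of $J$ ever deviated from $x^*$ by $\eps$, then at the first such time the state would be $(\eps/2)$-close, a contradiction. So the trajectory stays $\eps$-close and never aggregates.

Finally, multiply all centers in $x^*$ by a factor slightly larger than $1$. This gives a $(\delta/2)$-close state in which all centers are more than $2r$ apart. Every state in a small neighborhood of it is free and $\delta$-close.
\end{proof}

\niceparagraph{Discussion.}
With $n=4$ and $\delta=0$, the estimate gives $\ell_i=0$. Thus, in the deadlock of Theorem~\ref{thm:four}, standing still is the only solution of~\eqref{eq:motion}. The open set in Theorem~\ref{thm:open} may be very small, so the theorem is consistent with the high success rates reported in~\cite{gauci}.

\section{Future Work}
A controller that aggregates two robots is given in~\cite{steinberg}, and Theorem~\ref{thm:open} excludes one for each $n\geq4$. We do not settle $n=3$. A nonaggregated state of three robots contains a robot that touches no other, so they cannot all be blocked. Our proofs also rely on the contact model, as does the proof in~\cite{steinberg}. It would be useful to know whether the impossibility persists when robots can slide along each other or keep turning while blocked.

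\end{document}
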